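\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\vecx}{\mathbf{x}}
\newcommand{\vecv}{\mathbf{v}}
\newcommand{\vecX}{\mathbf{X}}
\newcommand{\vecU}{\mathbf{U}}
\newcommand{\vectheta}{\boldsymbol{\theta}}
\newcommand{\vecmu}{\boldsymbol{\mu}}
\newcommand{\vecbeta}{\boldsymbol{\beta}}
\newcommand{\mSigma}{\boldsymbol{\Sigma}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{A Short Proof of Identifiability for Mixtures of Generalized Hyperbolic Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Browne and McNicholas that finite mixtures of generalized hyperbolic distributions are identifiable. The dimension is arbitrary, and all parameters, as well as the number of components, are free. One lemma shows that the terms of a minimal linear relation among univariate densities have the same tail parameters. The Fourier transform exchanges these parameters with location and scale, so the same lemma shows that those agree too. Only the index then remains, and the largest index dominates. The argument also avoids a step of the original proof, concerning unions of identifiable families, that is not valid in general.
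\end{abstract}

\section{Introduction}
A finite mixture model describes a population made up of $G$ groups by a density
$$\sum_{g=1}^G \pi_g f(\vecx\mid\vectheta_g),$$
where the proportions $\pi_g$ are positive and sum to one, and the parameters $\vectheta_1,\ldots,\vectheta_G$ are distinct. If the components are to be interpreted as clusters, this density should determine them. This property, called identifiability, has been established for univariate Gaussian and gamma components \citep{teicher63}, for multivariate Gaussian components \citep{yakowitz68}, and for the multivariate $t$ and other elliptical families \citep{holzmann06}.

The corresponding theorem for generalized hyperbolic components is due to \cite{browne15}. Theirs is the only argument for it known to us, and later work on related models builds on it \citep[e.g.,][]{tang18,tortora19}. They divide the univariate family into classes according to tail rates, treat each class by ordering characteristic functions and appealing to \cite{holzmann06}, compare the classes in pairs, and combine them through lemmas on unions of identifiable sets. Herein, these stages are replaced by two applications of one lemma, followed by a single limit. We keep their parameterization and their idea of using both tails. We also keep the reduction to one dimension by projection, which goes back to \cite{yakowitz68}. Our main tool is a classical uniqueness principle for functions holomorphic in a half-plane, which we prove. Complex analysis has been applied to other mixture families by \cite{fraiman24} and \cite{shi26}.

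Section~\ref{sec:method} collects the required formulae, proves the lemmas, and states the results. A brief discussion follows (Section~\ref{sec:conc}), and the theorems are deduced from the lemmas in Appendix~\ref{app:proofs}.

\section{Methodology}\label{sec:method}
\subsection{Generalized Inverse Gaussian Distribution}
Let $K_\nu=K_{-\nu}$ be the modified Bessel function of the third kind with index $\nu\in\R$. We use two standard facts about it \citep[Sections~6.22 and~7.23]{watson44}. First, for $a,b>0$,
\begin{equation}\label{eq:int}
\int_0^\infty w^{\nu-1}\exp\left\{-\frac{a^2w+b^2/w}{2}\right\}dw=2\left(\frac{b}{a}\right)^{\nu}K_\nu(ab).
\end{equation}
Second, $K_\nu$ is holomorphic on $|\arg z|<\pi$ and, uniformly there as $|z|\to\infty$,
\begin{equation}\label{eq:asy}
K_\nu(z)\sim\sqrt{\frac{\pi}{2z}}\,e^{-z}.
\end{equation}
By \eqref{eq:int}, the function $w^{\lambda-1}\exp\{-\omega(w+1/w)/2\}/\{2K_\lambda(\omega)\}$ is a density on $w>0$. It defines the generalized inverse Gaussian (GIG) distribution with index $\lambda\in\R$, concentration $\omega>0$, and unit scale.

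\subsection{Generalized Hyperbolic Distribution}
Let $\vecmu,\vecbeta\in\R^p$, and let $\mSigma$ be a symmetric positive-definite $p\times p$ matrix. Take $W$ from the GIG distribution above and, independently, $\vecU\sim\mathcal{N}(\mathbf{0},\mSigma)$. The law of
\begin{equation}\label{eq:rep}
\vecX=\vecmu+W\vecbeta+\sqrt{W}\,\vecU
\end{equation}
is the generalized hyperbolic distribution with parameter $\vectheta=(\lambda,\omega,\vecmu,\mSigma,\vecbeta)$. Writing $d(\vecx)=(\vecx-\vecmu)'\mSigma^{-1}(\vecx-\vecmu)$ and $\rho=\vecbeta'\mSigma^{-1}\vecbeta$, and integrating out $W$ with \eqref{eq:int}, we obtain its density,
\begin{equation*}
f(\vecx\mid\vectheta)=\left[\frac{\omega+d(\vecx)}{\omega+\rho}\right]^{(\lambda-p/2)/2}
\frac{K_{\lambda-p/2}\big(\sqrt{[\omega+\rho][\omega+d(\vecx)]}\big)}{(2\pi)^{p/2}|\mSigma|^{1/2}K_\lambda(\omega)}\,
e^{(\vecx-\vecmu)'\mSigma^{-1}\vecbeta}.
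\end{equation*}

For $\nu\in\R$ and $\alpha,\kappa>0$, define
$$B_\nu(x\mid\alpha,\kappa)=(x^2+\kappa^2)^{\nu/2}K_\nu\big(\alpha\sqrt{x^2+\kappa^2}\big).$$
This function is positive, even, and real-analytic on all of $\R$. When $p=1$ and $\mSigma=\sigma^2$, the density $f(x\mid\vectheta)$ is a positive multiple of
\begin{equation}\label{eq:uni}
e^{\delta x}B_\nu(x-\mu\mid\alpha,\kappa),
\end{equation}
where
$$\nu=\lambda-\tfrac12,\qquad \delta=\beta/\sigma^2,\qquad \alpha=\sqrt{\delta^2+\omega/\sigma^2},\qquad \kappa=\sigma\sqrt{\omega}.$$
Distinct values of $\vectheta$ give distinct values of $(\delta,\alpha,\mu,\kappa,\nu)$, because $\omega=\kappa\sqrt{\alpha^2-\delta^2}$, $\sigma^2=\kappa^2/\omega$, and $\beta=\delta\sigma^2$.

The Fourier transform of $B_\nu$ is classical, and what matters here is that it interchanges $\alpha$ and $\kappa$. To compute it, express $B_\nu$ by \eqref{eq:int}, evaluate the Gaussian integral in $x$, and use \eqref{eq:int} again:
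\begin{equation}\label{eq:ft}
\begin{split}
\int_{\R}e^{itx}B_\nu(x\mid\alpha,\kappa)\,dx
&=\frac{\alpha^\nu}{2}\int_0^\infty w^{\nu-1}e^{-(\alpha^2w+\kappa^2/w)/2}\sqrt{2\pi w}\,e^{-t^2w/2}\,dw\\
&=\sqrt{2\pi}\,\alpha^\nu\kappa^{\nu+1/2}\,B_{-\nu-1/2}(t\mid\kappa,\alpha).
\end{split}
\end{equation}
The case $t=0$, in which the integrand is positive, shows that $B_\nu$ is integrable and justifies the change in the order of integration.

\subsection{Comments}\label{sec:com}
An example, not needed for the proof, shows where the difficulty lies. For $a,b>0$, let $\ell_{a,b}$ be the asymmetric Laplace density equal to $ab(a+b)^{-1}e^{-ax}$ for $x\ge0$ and to $ab(a+b)^{-1}e^{bx}$ for $x<0$. It is the limiting case $\kappa\to0$ of \eqref{eq:uni} with $\nu=1/2$, $a=\alpha-\delta$, and $b=\alpha+\delta$. Checking each half-line gives
\begin{equation}\label{eq:laplace}
\tfrac23\,\ell_{1,1}+\tfrac13\,\ell_{2,2}=\tfrac12\,\ell_{1,2}+\tfrac12\,\ell_{2,1}.
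\end{equation}
Any two of these four densities differ in a tail rate and are linearly independent, yet the four together are dependent. Therefore, a union of identifiable families need not be identifiable when their spans meet trivially in pairs, although the last step of \citet[Appendix~B.2, Part~III, of the arXiv version]{browne15} relies on this inference. A proof must use more than the tail rates. Ours uses the analyticity of \eqref{eq:uni} on the whole line, which ties the right tail to the left and fails for $\ell_{a,b}$.

\subsection{Identifiability}
\begin{defn}
Finite mixtures from a family $\{f(\cdot\mid\vectheta)\}$ are identifiable if each mixture $\sum_{g=1}^G\pi_gf(\cdot\mid\vectheta_g)$, with positive $\pi_g$ and distinct $\vectheta_g$, determines $G$ and the pairs $(\pi_g,\vectheta_g)$ up to order.
\end{defn}

\begin{defn}
A relation $\sum_{g=1}^G\tau_gF_g=0$ among functions on $\R$, with $G\ge1$ and all $\tau_g\ne0$, is minimal if no non-empty proper subset of its terms sums to the zero function.
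\end{defn}

Every linearly dependent family has a minimal relation: take a non-trivial relation with as few terms as possible. To study such relations, we work on the sector
$$S_R=\{z\in\mathbb{C}:|z|>R,\ |\arg z|<3\pi/4\},\qquad R>0,$$
which is wide enough to contain a half-plane. The first lemma is a form of the classical uniqueness theorems associated with Watson and Carlson \citep[cf.][Chapter~5]{titchmarsh39}. The Fourier argument in its proof is also standard; \citet[Lemma~3.2]{shi26} uses a similar one for logistic mixtures.

\begin{lem}\label{lem:exp}
Let $b_1,\ldots,b_m$ be distinct complex numbers. Let $h_1,\ldots,h_m$ be holomorphic on $S_R$ and $O(|z|^N)$ as $|z|\to\infty$ there, for some positive integer $N$. If $\sum_{j=1}^m e^{b_jz}h_j(z)=0$ on $S_R$, then every $h_j$ is identically zero.
\end{lem}
\begin{proof}
Choose $u=e^{i\phi}$, with $-3\pi/4<\phi<-\pi/4$, so that the numbers $\re(b_ju)$ are distinct; this excludes only finitely many $\phi$. Relabel so that $\re(b_1u)$ is the largest. The map $\zeta\mapsto u(\zeta+2iR)$ takes the half-plane $\im\zeta\ge0$ into $S_R$, and we put $h(\zeta)=h_1(u(\zeta+2iR))$. Because $h_1(z)=-\sum_{j>1}e^{(b_j-b_1)z}h_j(z)$, there is an $\epsilon>0$ such that $h(x)=O(e^{-\epsilon x})$ as $x\to+\infty$. Hence
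$$H(\zeta)=\frac{h(\zeta)\,\overline{h(-\bar\zeta)}}{(\zeta+i)^{2N+2}}$$
is holomorphic and $O(|\zeta|^{-2})$ on $\im\zeta\ge0$, and it is $O(e^{-\epsilon|x|})$ on the real line.

By the latter bound, $\widehat H(t)=\int_\R e^{itx}H(x)\,dx$ is holomorphic on the strip $|\im t|<\epsilon$. By the former, Cauchy's theorem on large upper semicircles gives $\widehat H(t)=0$ for $t>0$. Thus $\widehat H$ vanishes identically, and so $H=0$ on $\R$. For every real $x$, then, $h(x)=0$ or $h(-x)=0$. The zeros of $h$ accumulate at $0$, and the identity theorem gives $h_1=0$ on $S_R$. Delete this term and repeat.
\end{proof}

\begin{lem}\label{lem:key}
Let $\delta_g\in\mathbb{C}$, $\mu_g,\nu_g\in\R$, and $\alpha_g,\kappa_g>0$. If
\begin{equation}\label{eq:rel}
\sum_{g=1}^G\tau_g\,e^{\delta_gx}B_{\nu_g}(x-\mu_g\mid\alpha_g,\kappa_g)=0,\qquad x\in\R,
\end{equation}
is a minimal relation, then $(\delta_g,\alpha_g)$ is the same for all $g$.
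\end{lem}
\begin{proof}
For large $R$, the function $\sqrt{(x-\mu_g)^2+\kappa_g^2}$ extends holomorphically from $(R,\infty)$ to $S_R$ as
$$r_g(z)=z\sqrt{(1-\mu_g/z)^2+(\kappa_g/z)^2}=z+O(1),$$
and $|\arg r_g(z)|<\pi$. So the $g$th term of \eqref{eq:rel} extends to $S_R$ as $\tau_ge^{\delta_gz}r_g(z)^{\nu_g}K_{\nu_g}(\alpha_gr_g(z))$, and the relation persists there by the identity theorem. By \eqref{eq:asy}, this term is $e^{(\delta_g-\alpha_g)z}$ times a holomorphic function that is $O(|z|^{\nu_g-1/2})$.

Group the terms by the value of $\delta_g-\alpha_g$. By Lemma~\ref{lem:exp}, each group sums to zero on $(R,\infty)$, and hence on $\R$ by real-analyticity. Minimality allows only one group, so $\delta_g-\alpha_g$ does not depend on $g$. Replacing $x$ by $-x$ gives a minimal relation of the same form with $(-\delta_g,-\mu_g)$ in place of $(\delta_g,\mu_g)$. Therefore, $\delta_g+\alpha_g$ does not depend on $g$ either.
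\end{proof}

Identifiability now follows from a reduction to one dimension and the univariate case.

\begin{thm}\label{thm:proj}
If the univariate generalized hyperbolic densities, indexed by $\vectheta$, are linearly independent, then so are the $p$-variate ones for every $p\ge1$.
\end{thm}
\begin{proof}
This is given in Appendix~\ref{app:proj}.
\end{proof}

\begin{thm}\label{thm:uni}
The functions \eqref{eq:uni}, indexed by $\delta,\mu,\nu\in\R$ and $\alpha,\kappa>0$, are linearly independent. In particular, so are the univariate generalized hyperbolic densities.
\end{thm}
\begin{proof}
This is given in Appendix~\ref{app:uni}.
\end{proof}

\begin{cor}
For every $p\ge1$, finite mixtures of $p$-variate generalized hyperbolic distributions are identifiable.
\end{cor}
\begin{proof}
If two mixtures have the same law, their continuous densities agree everywhere. Subtract one from the other and collect terms with equal $\vectheta$. By Theorems~\ref{thm:proj} and~\ref{thm:uni}, all coefficients vanish, so each $\vectheta$ carries the same weight in both mixtures.
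\end{proof}

\section{Discussion}\label{sec:conc}
Identifiability of generalized hyperbolic mixtures has been proved on the whole parameter space of \cite{browne15}. Besides the Bessel formulae \eqref{eq:int} and \eqref{eq:asy}, the proof needs only Cauchy's theorem, the identity theorem, and uniqueness of Fourier transforms. No earlier identifiability result is used. The saving comes from \eqref{eq:ft}: once $\delta_g$ is allowed to be complex in Lemma~\ref{lem:key}, location and scale need no argument of their own.

The limiting cases of the family do not all behave alike. Theorem~\ref{thm:uni} does not require $\alpha>|\delta|$, so it also covers the univariate skew-$t$ limit, in which $\alpha=|\delta|>0$. On the other hand, \eqref{eq:laplace} shows that identifiability fails for $p=1$ in the variance-gamma limit $\kappa\to0$. Identifiability of a limiting model should therefore be checked separately, rather than inferred from the Corollary.

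\appendix
\section{Proof of Theorems~\ref{thm:proj} and~\ref{thm:uni}}\label{app:proofs}
\subsection{Proof of Theorem~\ref{thm:proj}}\label{app:proj}
\begin{proof}
Let $\sum_{g=1}^G\tau_gf(\vecx\mid\vectheta_g)=0$ on $\R^p$, with distinct $\vectheta_g$. If $\vecX$ has parameter $\vectheta_g$ and $\vecv\ne\mathbf{0}$, then \eqref{eq:rep} shows that $\vecv'\vecX$ is univariate generalized hyperbolic with parameter
$$\vectheta_g(\vecv)=(\lambda_g,\ \omega_g,\ \vecv'\vecmu_g,\ \vecv'\mSigma_g\vecv,\ \vecv'\vecbeta_g).$$
For $g\ne k$, some coordinate of $\vectheta_g(\vecv)-\vectheta_k(\vecv)$ is a non-zero polynomial in $\vecv$. Choose $\vecv\ne\mathbf{0}$ at which none of these finitely many polynomials vanishes, so that the $\vectheta_g(\vecv)$ are distinct. Integrating the relation over $\{\vecx:\vecv'\vecx\le y\}$ and differentiating in $y$ gives $\sum_g\tau_gf(y\mid\vectheta_g(\vecv))=0$. By hypothesis, every $\tau_g$ is zero.
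\end{proof}

\subsection{Proof of Theorem~\ref{thm:uni}}\label{app:uni}
\begin{proof}
If the theorem fails, there is a minimal relation \eqref{eq:rel} with real $\delta_g$ and distinct tuples $(\delta_g,\alpha_g,\mu_g,\kappa_g,\nu_g)$.

\medskip\noindent\underline{Part I}\\
By Lemma~\ref{lem:key}, the pairs $(\delta_g,\alpha_g)$ have a common value $(\delta,\alpha)$. Cancelling $e^{\delta x}$ leaves the minimal relation
\begin{equation}\label{eq:sym}
\sum_{g=1}^G\tau_gB_{\nu_g}(x-\mu_g\mid\alpha,\kappa_g)=0.
\end{equation}

\noindent\underline{Part II}\\
By \eqref{eq:ft}, the Fourier transform of \eqref{eq:sym} is
$$\sum_{g=1}^G\tau_g^*\,e^{i\mu_gt}B_{-\nu_g-1/2}(t\mid\kappa_g,\alpha)=0,$$
with all $\tau_g^*\ne0$. This relation is minimal because the Fourier transform is injective. It has the form \eqref{eq:rel}, with $(i\mu_g,\kappa_g)$ in the role of $(\delta_g,\alpha_g)$. By Lemma~\ref{lem:key}, the pairs $(\mu_g,\kappa_g)$ have a common value $(\mu,\kappa)$.

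\medskip\noindent\underline{Part III}\\
The $\nu_g$ must now be distinct; let $\nu_1$ be the largest. After a translation, \eqref{eq:sym} reads $\sum_g\tau_gB_{\nu_g}(x\mid\alpha,\kappa)=0$. By \eqref{eq:asy},
$$B_\nu(x\mid\alpha,\kappa)\sim\sqrt{\frac{\pi}{2\alpha}}\,x^{\nu-1/2}e^{-\alpha x}\qquad\text{as }x\to+\infty.$$
Dividing by $B_{\nu_1}(x\mid\alpha,\kappa)$ and letting $x\to+\infty$ gives $\tau_1=0$, a contradiction.
\end{proof}

\end{document}
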